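# Sparse PCA with Non-Gaussian Noise: The Exact Threshold for Polynomial-Time Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse principal component analysis in the spiked covariance model with non-Gaussian noise. For Gaussian noise and an $s$-sparse component, an integer program needs about $s$ samples and polynomial-time methods need about $s^2$. We determine both sample sizes for a class of noise densities that allows kinks and hard edges, including the Laplace law and every truncated Gaussian. Assuming the partite hypergraph planted clique conjecture of Brennan and Bresler, we prove that likelihood-ratio screening followed by PCA is optimal among all polynomial-time algorithms. For densities with a kink, we find the threshold with its constant. With Laplace noise, unit signal strength and $s^2$ features, an integer program needs $O(s\log s)$ samples, while the polynomial-time threshold is
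$$\frac{3\sqrt\pi}{16(\sqrt2-1)}\,s^{3/2}\log s .$$
Above it the support is recovered exactly. Below it no polynomial-time estimator is even correlated with the component.

## 1 Introduction

Principal component analysis (PCA) looks for the direction along which a data set varies most. Sparse PCA (SPCA) asks that this direction involve few features. We work in the spiked covariance model, written in factor form:
$$X_t=\sqrt\theta\,g_t\,u^*+Z_t\in\mathbb R^p,\qquad t\in[n].\tag{1}$$
Here $g_t\sim\mathcal N(0,1)$, the coordinates of $Z_t$ have a known law $F$ with mean zero and variance one, and all these variables are independent. The signal strength is $\theta\in(0,1]$. For every $F$, the covariance is $I_p+\theta u^*(u^*)^T$. As in [3], the spike is flat: it has $s$ nonzero entries, each equal to $\pm1/\sqrt s$. The goal is to recover its support $S$.

Behdin and Mazumder [1] used the conditional laws of a Gaussian vector to build an integer programming estimator for SPCA, and compared its sample size with those of polynomial-time methods. They left non-Gaussian data as an open direction. This raises two questions. How many samples are needed when the noise is not Gaussian? How many more are needed if one cannot solve a hard optimization problem? We answer both for model (1). We first review earlier work and then describe our results.

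### 1.1 Background and Literature Review

**Algorithms for Gaussian noise:** For constant $\theta$, exhaustive search succeeds with order $s\log p$ samples, and diagonal thresholding with order $s^2\log p$ [2, 3]. Covariance thresholding improves the logarithm [5]. The constant in front of $s^2\log p$ can be made arbitrarily small by raising the degree of the running time [6, 7].

**Computational lower bounds:** Reductions from planted clique show that the exponent $2$ is optimal [8, 9, 10, 11]. Brennan and Bresler [12] extend the $s^2$ barrier to sparse mixtures with sufficiently flat likelihood ratios. A related universality theorem holds for submatrix detection [13].

**Non-Gaussian noise:** In the spiked Wigner model, a regular noise density moves the threshold by a constant determined by its Fisher information [16]. It is classical that singularities of a density change parametric rates [20]. We know of no published result that identifies the polynomial-time sample size of SPCA, even in the exponent, for Laplace noise.

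### 1.2 Outline of Approach and Contributions

A feature in $S$ gives two kinds of evidence. Its marginal law is a slightly smoothed copy of $F$, and it is correlated with the rest of $S$. For Gaussian noise, one marginal carries about as much information as one pairwise correlation. For rough noise it carries polynomially more. Our contributions are as follows.

1. We find the statistical sample size up to logarithms (Theorem 1).
2. We give one explicit function $M(n)$ that decides whether polynomial-time recovery is possible. Theorem 2 gives the algorithm, and Theorem 3 gives the matching reduction from planted clique.
3. We deduce the polynomial-time sample size as a function of $p$, $s$, $\theta$ and $F$ (Corollary 1). For constant $\theta$, its exponent in $s$ takes every value in $[1/2,2]$.
4. For rough densities of full support, we obtain an all-or-nothing computational transition with an exact constant (Corollary 2).

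**Notation.** Limits are taken as $s\to\infty$, and $L=\log s$. The symbol $\tilde O$ hides powers of $L$, and $\lesssim$ hides constants. A quantity is *negligible* if it is $s^{-\omega(1)}$. "With high probability" means with probability $1-o(1)$, uniformly in $u^*$. Algorithms may be randomized and may depend on $(n,p,s,\theta,F)$. They use real arithmetic, and can evaluate, integrate and sample the one-dimensional densities that appear below. Proofs are in the appendices.

## 2 Proposed Estimator

Put $a=\sqrt{\theta/s}$, and let $F$ have density $f$. The entries of a column in $S$ have density $f_a=f*\mathcal N(0,a^2)$. Our thresholds depend on $F$ through two numbers:
$$h=\int\big(\sqrt{f_a}-\sqrt f\big)^2,\qquad \delta=\int_{\{f=0\}}f_a .\tag{2}$$
The first is the marginal information in one entry. The second is the chance that the signal pushes an entry outside the support of the noise.

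We measure correlations through bounded features. Write $\mathbb Ee^{iZ}=\varrho e^{i\varphi}$ for $Z\sim F$, where $\varrho\ge\mathbb E\cos Z\ge1/2$. Let $Y_{tj}=\sin(X_{tj}-\varphi)$ and $\sigma=\sqrt s\,u^*$. Then $\mathbb E[Y_{tj}\mid g_t]=\varrho\sigma_j\sin(ag_t)$, so for $j\ne k$,
$$\mathbb E\,Y_{tj}Y_{tk}=\rho\,\sigma_j\sigma_k,\qquad \rho=\varrho^2\,\mathbb E\sin^2(ag_t)\asymp a^2.\tag{3}$$

**Algorithm 1 (screened PCA).** If $nh\ge4\log p$, return the columns $j$ with $\prod_{t\le n}(f_a/f)(X_{tj})\ge1$. Otherwise set aside two batches of $\lfloor n/L\rfloor$ rows. Let $\hat G$ and $\hat G'$ be the averages of $Y_tY_t^T$ over these batches, with their diagonals set to zero.

1. On the remaining rows, compute $\ell_j=\prod_t(f_a/f)(X_{tj})\in(0,\infty]$. For a threshold $y\le\infty$, let $\mathcal A=\{j:\log\ell_j\ge y\}$.
2. Let $v$ be a leading unit eigenvector of $\hat G_{\mathcal A,\mathcal A}$, extended by zeros.
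3. Return the $s$ coordinates of $\hat G'v$ that are largest in absolute value.

Our benchmark without computational constraints splits the rows into two equal batches. It solves the integer program
$$\max_z\ z^T\hat Gz\quad\text{s.t.}\quad z\in\{0,\pm1\}^p,\ \|z\|_0=s,\tag{4}$$
and applies Step 3 with $v=z/\sqrt s$.

## 3 Statistical Properties

**Assumption.** The following hold throughout, for a fixed $K\ge1$. The law $F$ may depend on $s$.

- **(A1)** The density $f$ is positive on an open interval $J$, possibly unbounded, and zero elsewhere. On $J$, $\log f$ is locally Lipschitz, with $|(\log f)'(x)|\le K(1+|x|)^K$ almost everywhere. Also, $\mathbb P(|Z|>x)\le K\exp(-x^{1/K})$ for $x>0$.
- **(A2)** $s^{1+1/K}\le p\le s^K$ and $s^{-K}\le\theta\le1$.

Assumption (A1) asks for no continuity of $f'$, and it allows $f$ to jump at the ends of $J$.

**Theorem 1.** *Let $N_{\rm stat}=\min\{1/h,\ s/\theta^2\}$. There is a constant $C$ such that:*

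1. *If $n\ge CN_{\rm stat}\log p$, then Algorithm 1 or the estimator based on (4) recovers $S$ with high probability.*
2. *If $n\le N_{\rm stat}/L^C$, then every estimator fails with probability at least $1/2-o(1)$ for some $u^*$.*

For polynomial-time methods, the relevant quantity is
$$M(n)=1+sn\delta+M_0(n),\qquad M_0(n)=\min_{0\le\lambda\le1}\ s\,(s/p)^\lambda\,e^{2\lambda(1+\lambda)nh}.\tag{5}$$
Informally, if $\mathcal A$ contains $m$ elements of $S$, then Steps 2 and 3 succeed when $na^4m^2/|\mathcal A|$ is large. The function $M(n)$, capped at $s$, is the largest value of $m^2/|\mathcal A|$ that screening can produce.

**Theorem 2.** *Fix $\varepsilon>0$ and suppose that*
$$na^4\min\{M(n),s\}\ge s^{\varepsilon}.$$
*Then Algorithm 1 recovers $S$ with high probability. One may take $y=\infty$ if $na^4s\min\{1,n\delta\}\ge s^{\varepsilon/2}$, and $y=\min\{6nh,\log(p/s)\}-\varepsilon L/8$ otherwise.*

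## 4 Computational Lower Bounds

Consider a bipartite graph on $N$ vertices, each side of which is divided into known parts. Under the *null law*, edges appear independently with probability $1/2$. Under the *planted law*, we also choose one vertex uniformly from each part, and join all chosen vertices that lie on opposite sides.

**Hypothesis (H).** *Suppose the reciprocals of the part sizes sum to at most $N^{-c}$, for a fixed $c>0$. Then every polynomial-time test with type I error $N^{-\omega(1)}$ has power tending to zero.*

The $k$-partite hypergraph planted clique conjecture [12, Conjecture 2.3] concerns a random $r$-uniform hypergraph of density $1/2$ on $N$ vertices, divided into $k=o(\sqrt N)$ equal parts. It states that, for each fixed $r$, no polynomial-time test detects with constant advantage a clique planted on one random vertex from each part. The case $r=2$ is the $k$-partite planted clique conjecture.

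**Proposition 1.** *The hypergraph conjecture implies (H). The case $r=2$ implies (H) for parts of equal size.*

Our main result is the converse of Theorem 2.

**Theorem 3.** *Assume (H). Fix $\varepsilon\in(0,1)$ and suppose that*
$$na^4M(n)\le s^{-\varepsilon}\qquad\text{and}\qquad M(n)\le s^{1-\varepsilon}.\tag{6}$$
*Let $u^*=\mathbf 1_S/\sqrt s$, with $S$ uniformly random. Then every polynomial-time algorithm that outputs a unit vector $\hat u$ has $\hat u^Tu^*\to0$ in probability.*

*If in addition $\theta\le s^{-c}$ for a fixed $c>0$, $p\ge s^3/\theta$ and $nh\le1$, then (H) is needed only for parts of equal size.*

When $n\ge s/\theta^2$, the second condition in (6) follows from the first.

We outline the proof, which is in Appendix C. For Laplace noise, $h\asymp a^3$, whereas for Gaussian noise $h\asymp a^4$. By data processing, no entrywise map turns a Gaussian instance of comparable strength into a Laplace instance. We therefore require only the signal columns to come out right, and allow the noise columns to have the wrong law.

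We repair that law afterwards. Columns are divided into strata according to their likelihood ratio. In each stratum we keep only as many wrong columns as can be concealed among fresh ones. Strata with a high likelihood ratio must then be rich in signal columns, and the cost of generating them from planted clique turns out to be $M(n)$. The reduction loses small powers of $s$. These do not affect the constant, because $nh$ enters (5) exponentially.

### 4.1 Rates and exact constants

**Corollary 1.** *Let*
$$N_{\rm poly}=\min\Big\{\frac1h,\ \frac1\theta\sqrt{\frac s\delta},\ \frac p{\theta^2}\Big\},$$
*and fix $\varepsilon>0$. Polynomial-time recovery is possible if $n\ge s^\varepsilon N_{\rm poly}$. Under (H), it is impossible if $n\le s^{-\varepsilon}N_{\rm poly}$.*

**Corollary 2.** *Let $J=\mathbb R$ and let $\theta$ be fixed. Suppose $h=a^{2\alpha+o(1)}$ with $1<\alpha<2$, and $p=s^{\kappa+o(1)}$ with $\kappa>\alpha$. Define*
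$$n^*=\frac{r^*\log s}{4h},\qquad r^*=\begin{cases}\kappa-\alpha,&\kappa\le3\alpha-2,\\[2pt] 2\big(\sqrt{\kappa+\alpha-2}-\sqrt{\alpha-1}\big)^2,&\kappa\ge3\alpha-2.\end{cases}$$
*Fix $\varepsilon>0$. If $n\ge(1+\varepsilon)n^*$, then Algorithm 1 recovers $S$ with high probability. If $n\le(1-\varepsilon)n^*$, then under (H) every polynomial-time estimator has $\hat u^Tu^*\to0$, as in Theorem 3.*

**Example 1.** For Laplace noise,
$$h=\Big(\frac{2(\sqrt2-1)}{3\sqrt\pi}+o(1)\Big)a^3.\tag{7}$$
With $\theta=1$ and $p=s^2$, we get $r^*=1/2$ and $n^*\approx0.802\,s^{3/2}\log s$. The estimator based on (4) needs only $O(s\log s)$ samples.

**Example 2.** Let $\theta=1$ and $p\ge s^2$, and standardize each law below. Up to factors $s^{o(1)}$:

| Noise | $N_{\rm stat}$ | $N_{\rm poly}$ |
|---|---|---|
| Gaussian, logistic | $s$ | $s^2$ |
| Density $\propto e^{-\lvert x\rvert^\gamma}$, $1\le\gamma<3/2$ | $s$ | $s^{\gamma+1/2}$ |
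| Uniform, exponential, Gaussian truncated at a fixed level | $s^{1/2}$ | $s^{1/2}$ |
| Gaussian truncated at $\pm\sqrt{2\beta\log s}$, $0<\beta\le1/2$ | $s^{1/2+\beta}$ | $s^{1/2+\beta}$ |
| The same, $1/2\le\beta\le5/2$ | $s$ | $s^{3/4+\beta/2}$ |

In the last row, the optimal method starts from the few columns that leave the support of the noise, and uses them to find the others.

### 4.2 Discussion of related prior work

Screening before PCA is due to Johnstone and Lu [2], and a second selection round appears in [4]. The closest result to Corollary 2 is by Jin, Ke and Wang [17]. They found a phase transition for screened PCA in Gaussian clustering, with the same two-piece shape as the detection boundary of Ingster and of Donoho and Jin [18]. Their negative result at that scale concerns screened PCA alone. The sharp thresholds in [19] likewise concern one family of methods. Theorem 3 covers all polynomial-time algorithms.

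Our reduction borrows the Gaussianization of edges from Ma and Wu [14]. It borrows random design matrices and hypergraph unfolding from [12]. It also needs hardness of recovery for a Gaussian rank-one matrix whose prior is not centered. The reduction in [15] for such problems stops short of the threshold predicted in [21], so we prove what we need in Lemma C.1. The gradual revelation in that proof is in the spirit of stochastic localization [22].

## 5 Conclusion

Under (A1), (A2) and (H), the two numbers in (2) determine how much integer programming can gain over polynomial time in SPCA. For constant $\theta$, the gain in sample size can be a factor $s$ for Gaussian noise, $\sqrt s$ for Laplace noise, and at most logarithmic for uniform noise.

We assumed a flat spike and a known $F$. Assumption (A1) excludes densities that vanish continuously at a finite edge, such as Gamma densities of shape greater than one. The non-Gaussian experiments in [1] multiply independent coordinates by the square root of the covariance. That model differs from (1), and our lower bound does not cover it.

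## A Some Technical Lemmas

We take $s$ large, and discard events of negligible probability. Whenever we do so, $n$ is at most polynomial in $s$. In particular, outside Lemma A.2 we condition each factor $g$ on $|g|\le L$. The quantities $f_a$, $h$ and $\delta$ keep their original definitions.

Let $P_\tau$ be the law of $Z+\tau$. We identify laws with their densities. Define
$$\Omega'=\{x\in J:|x|\le L^{2K},\ f(x)\ge e^{-L^{3/2}}\},\qquad \Omega=\{x\in\Omega':\operatorname{dist}(x,J^c)>aL\},$$
$$\|\xi\|_f^2=\int_\Omega\xi^2f,\qquad \zeta_\tau(x)=\frac{f(x-\tau)+f(x+\tau)}{2f(x)}-1,\qquad \psi=\sqrt f.$$

**Lemma A.1.** *There is $\bar\delta=O(L\delta)+s^{-\omega(1)}$ such that the following hold for $|\tau|\le aL$.*

*(a) $h\ge\delta$ and $h\gtrsim a^4$.*

*(b) The ratios $P_\tau/f$ and $f_a/f$ are $1+\tilde O(a)$ on $\Omega$ and at most $2$ on $\Omega'$. Also $P_\tau(\Omega^c)\le\bar\delta$, and $1-F(\Omega')$ is negligible.*

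*(c) Both $\|\mathbb E\zeta_{ag}\|_f^2$ and $\|f_a/f-1\|_f^2$ equal $(4+o(1))h+O(\bar\delta)$. Moreover, $\mathbb E\|\zeta_{ag}\|_f^2=\tilde O(h)$.*

*(d) $\sqrt h=(1+o(1))\|\psi*\mathcal N(0,a^2)-\psi\|_2+\tilde O(a^2+\sqrt\delta)$.*

*(e) Suppose $\sup_\Omega|\xi|=o(1)$ and $\int_\Omega(1+\xi)f=1-O(\bar\delta)$. Then, uniformly for bounded $\lambda$,*
$$\int_\Omega(1+\xi)^{1+\lambda}f=1+\Big(\frac{\lambda(1+\lambda)}2+o(1)\Big)\|\xi\|_f^2+O(\bar\delta).$$

*Proof.* (a) The first bound is immediate. For the second,
$$2\sqrt h\ge\|f-f_a\|_1\ge\int(f-f_a)\cos=(1-e^{-a^2/2})\,\mathbb E\cos Z\gtrsim a^2.$$

(b) On $J\cap[-L^{2K}-2,L^{2K}+2]$, the function $\log f$ is $\tilde O(1)$-Lipschitz. This gives the bounds on $P_\tau/f$. Shifts larger than $aL$ contribute at most $e^{-L^2/2}/a$ to $f_a$, which is negligible relative to $f$ on $\Omega'$.

The two conditions defining $\Omega'$ within $J$ remove negligible mass. It remains to bound the $F$-mass of a strip of width $2aL$ at an endpoint of $J$ in the range above. On this strip $f$ varies by at most a factor $2$. Its mass is thus at most $4L$ times that of the outermost strip of width $a$. From any point of the latter, adding $\mathcal N(0,a^2)$ leaves $J$ with probability bounded below. So the mass is $O(L\delta)$.

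(c), (d) On $\Omega$, the function $\xi=f_a/f-1$ is $o(1)$ and differs negligibly from $\mathbb E\zeta_{ag}$. Since $h=\int_\Omega(\sqrt{1+\xi}-1)^2f+O(\bar\delta)$, the first claim follows.

Let $\Delta_\tau=\psi(\cdot-\tau)+\psi(\cdot+\tau)-2\psi$. Squaring the ratios $\psi(x\pm\tau)/\psi(x)=1+\tilde O(a)$ gives
$$\psi\zeta_\tau=\Delta_\tau+\tilde O(a^2)\psi\quad\text{on }\Omega.$$
Also $\int_{\Omega^c}\Delta_\tau^2\lesssim\bar\delta$. Averaging over $\tau=ag$ proves (d).

An unconditioned Gaussian satisfies
$$\mathbb E(1-\cos\omega g)^2\lesssim\min\{1,\omega^4\}\lesssim(1-\mathbb E\cos\omega g)^2.$$
By Plancherel's identity, $\mathbb E\|\Delta_{ag}\|_2^2\lesssim\|\mathbb E\Delta_{ag}\|_2^2$, up to a negligible term from the conditioning. Hence $\mathbb E\|\zeta_{ag}\|_f^2\lesssim h+\bar\delta+\tilde O(a^4)$, which is $\tilde O(h)$ by (a).

(e) Expand to second order, using $F(\Omega)=1-O(\bar\delta)$ and $\int_\Omega\xi f=O(\bar\delta)$. ∎

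**Lemma A.2.** *Let the two batches have $n'$ rows each. Let $\mathcal A$ be independent of them, and put $m=|\mathcal A\cap S|$. For a universal constant $C$, if $m\ge C$ and $n'a^4m^2\ge C|\mathcal A|\log p$, then Steps 2 and 3 return $S$ with probability $1-O(1/p)$. The same holds for the estimator based on (4) if $n'\ge Cs\log p/\theta^2$.*

*Proof.* For a unit vector $v$, we have $|\mathbb E[v^TY_t\mid g_t]|\le|g_t|$. Given $g_t$, the coordinates of $Y_t$ are independent and bounded. Thus $Y_t$ is sub-Gaussian with a universal constant.

Since $ma^2\le1$, we have $n'\ge C|\mathcal A|\log p$. In this range, with probability $1-2p^{-2|\mathcal A|}$, the sample second-moment matrix on $\mathcal A$ is within $O(\sqrt{|\mathcal A|\log p/n'})$ of its mean in operator norm [23, Remark 5.40]. Removing the diagonal at most doubles this error. By (3),
$$\|\hat G_{\mathcal A,\mathcal A}-\rho\sigma_{\mathcal A}\sigma_{\mathcal A}^T\|\le\rho+O\big(\sqrt{|\mathcal A|\log p/n'}\big)\le\rho m/4.$$
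Therefore $(v^T\sigma)^2\ge m/2$. For (4), a union bound makes the error at most $\rho s/4$ on all sets of size $s$. Comparing $v$ with $u^*$ gives the same conclusion with $m=s$.

Given $v$, the coordinate $(\hat G'v)_j$ is an average of independent sub-Gaussian variables with mean $\rho\sigma_j(v^T\sigma-v_j\sigma_j)$. This mean is zero outside $S$, and at least $\rho\sqrt m/2$ in absolute value on $S$. All deviations are $O(\sqrt{\log p/n'})<\rho\sqrt m/4$ with probability $1-O(1/p)$. ∎

## B Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

The likelihood-ratio test misclassifies a column with probability at most $(\int\sqrt{ff_a})^n\le e^{-nh/2}$. This is at most $p^{-2}$ if $nh\ge4\log p$. Together with Lemma A.2, this proves part 1.

For part 2, take $\sigma=\mathbf 1_S$. We bound the squared Hellinger distance, in one row, caused by removing a column $j$ from $S$ while keeping $a$ fixed. Reveal $\tau=a|g|$, and let $\epsilon$ be the sign of $g$. Write $P_{\epsilon\tau}=(1+\epsilon b)P^\circ$ with $P^\circ=(P_\tau+P_{-\tau})/2$. By Lemma A.1(b), $\beta:=\int b^2P^\circ\le\tilde O(a^2)+\bar\delta$.

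First replace entry $j$ by an independent draw from $P^\circ$. Let $\bar\epsilon$ be the posterior mean of $\epsilon$ given the other entries. The original row has density $1+b\bar\epsilon$ relative to the new one, so the cost is at most $\beta\,\mathbb E\bar\epsilon^2$. By Pinsker's inequality and conditional independence,
$$\mathbb E\bar\epsilon^2\le2I(\epsilon;\text{other entries})\le2s\,I(\epsilon;X_{tj})\le2s\beta.$$
The cost is thus at most $\min\{\beta,2s\beta^2\}=\tilde O(\bar\delta+sa^4)$.

Next replace $P^\circ$ by $F$. This costs at most $\|\zeta_\tau\|_f^2+2\bar\delta$, which has mean $\tilde O(h)$.

Two supports that differ by a swap therefore give data laws at squared Hellinger distance $\tilde O(n(h+\theta^2/s))$. This is $o(1)$ when $C$ is large. ∎

### B.2 Proof of Theorem 2

We may assume $nh<4\log p$, so that $na^4=O(L)$. The hypothesis also gives $n\ge s$. Let $m=|\mathcal A\cap S|$. By Lemma A.2, it suffices to show that with high probability
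$$na^4m^2/|\mathcal A|\ge s^{\varepsilon/3},\tag{B.1}$$
since this also forces $m\to\infty$. Sums over $t$ below run over the $(1-o(1))n$ screening rows.

**Case 1: $na^4s\min\{1,n\delta\}\ge s^{\varepsilon/2}$.** Here $y=\infty$, so $\mathcal A\subseteq S$. For either sign, the variables $\mathbb P(Z\pm ag_t\notin J\mid g_t)$ are independent, have mean $(1+o(1))\delta$, and are at most $\bar\delta=\tilde O(\delta)$. By Chebyshev's inequality, their sum exceeds $n\delta/2$ with high probability. Given the factors, the columns are independent. Hence $m\gtrsim s\min\{1,n\delta\}$ with high probability, and (B.1) follows.

**Case 2: otherwise.** The hypothesis now gives $n\delta\le s^{-\varepsilon/2}$ and $na^4M_0\ge s^\varepsilon/2$. By passing to subsequences, assume that $4nh/L\to r$ and $\log(p/s)/L\to b>0$.

Let $\xi=f_a/f-1$, and fix $\lambda\in\mathbb R$. We have
$$\int_\Omega(1+\xi)^\lambda P_{\pm ag_t}=\int_\Omega(1+\xi)^{1+\lambda}f+\int_\Omega\big((1+\xi)^\lambda-1\big)(P_{\pm ag_t}-f_a)+O(\bar\delta).$$
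The second integral on the right has negligible mean and is $\tilde O(a)\|\xi\|_f$. Since $n\|\xi\|_f^2=O(L)$, its sum over $t$ tends to zero in probability, as does the sum of its squares. Lemma A.1(c) and (e) now give, for $j\in S$,
$$L^{-1}\log\mathbb E\big[\ell_j^\lambda\,\mathbf 1\{\text{all entries lie in }\Omega\}\mid g\big]\to\lambda(1+\lambda)r/2.$$
The event in the indicator has probability $1-o(1)$. Along a further subsequence, the convergence holds almost surely for rational $\lambda$, and hence for all $\lambda$ by convexity.

The limit is finite and differentiable on $\mathbb R$. The Gärtner–Ellis theorem [24, Theorem 2.3.6] therefore gives the large deviation lower bound for $L^{-1}\log\ell_j$, given $g$, with speed $L$ and rate $(x-r/2)^2/(2r)$. If $r=0$, then $L^{-1}\log\ell_j\to0$ in probability.

Put $y_0=\min\{3r/2,b\}$ and $\lambda=(y_0/r-1/2)_+\in[0,1]$, with $\lambda=1$ if $r=0$. Conditional independence of the columns gives, with high probability,
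$$m\ge s^{1-\lambda^2r/2-o(1)},$$
provided this exponent is positive, which we check below.

For noise columns, apply Markov's inequality to $\ell_j^{1+\lambda}$. Their entries lie in $\Omega'$, and $\Omega'\setminus\Omega$ contributes $O(\bar\delta)$ to each factor of the moment. Hence, with high probability,
$$|\mathcal A\setminus S|\le s^{1+b-(1+\lambda)y_0+\lambda(1+\lambda)r/2+\varepsilon/4+o(1)}.$$

Let $E=1-\lambda b+\lambda(1+\lambda)r/2$. Then $M_0\le s^{E+o(1)}$, and in particular $E\ge\varepsilon$. Apart from the term $\varepsilon/4$, the two exponents above are as follows.

- If $\lambda<1$, then $y_0=b$, and both equal $E$.
- If $\lambda=1$, then $y_0=3r/2\le b$. They are $1-r/2\ge E$ and $1+b-2r$, and twice the first minus the second equals $E$.

In both cases $m^2/|\mathcal A|\ge s^{E-\varepsilon/4-o(1)}$, which gives (B.1). ∎

## C Proving Theorem 3

### C.1 A Gaussian matrix with a non-uniform prior

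In this subsection, "noise" means a fresh matrix of independent standard normal entries.

Let $q=\tilde O(1)$, and let $k_1,\dots,k_n$ be independent uniform labels in $[q]$. Let $x\in\mathbb R^{qn}$ have blocks $x_t=e_{k_t}-\mathbf 1/q$. Let $z$ be independent of $x$, with independent Bernoulli coordinates arranged in $O(L)$ groups. Group $i$ has $N_i$ coordinates of mean $d_i$. The numbers $n$ and $N_i$ are at most polynomial in $s$. Put $D=1+\sum_iN_id_i^2$.

**Lemma C.1.** *Fix $0<\eta\le1/11$. Suppose $n\mu^4D\le s^{-5\eta}$, $\mu^2D\le s^{-\eta}$ and $D\le s$. There are part sizes as in (H), and a polynomial-time map from the graph to a matrix $W$ and a list of check vectors, such that the following hold up to negligible total variation.*

1. *Under the planted law, $W=\mu xz^T+\text{noise}$. One check vector has conditional mean $\nu(z-\bar z)$, where $\nu\ge s^{-1/3}$ and $\|\bar z\|\le2\sqrt D$.*
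2. *Under the null law, all check vectors have conditional mean zero.*

*The conditioning is on $W$, the planted vertices if any, and the randomness used to build $W$. Under it, each check vector is Gaussian with covariance at most the identity.*

*Proof.* **Step 1: revealing the means.** Let $R=\lceil L\rceil$ and $\mu'=\mu\sqrt{2R+1}$. Start from $\bar x_0=0$, $\bar z_{-1}=0$ and $\bar z_0=\mathbb Ez$. For $r=1,\dots,R$, reveal in turn
$$U_r=\mu'x(\bar z_{r-1}-\bar z_{r-2})^T+\text{noise},\qquad V_r=\mu'(\bar x_r-\bar x_{r-1})z^T+\text{noise}.$$
Here $\bar x_r$ is the posterior mean of $x$ after $U_r$, and $\bar z_r$ is that of $z$ after $V_r$. The likelihood of this transcript is a product of functions of single blocks $x_t$ and single coordinates $z_j$. So the posterior is an explicit product law.

Let $\alpha_r=\mu'\|\bar z_{r-1}-\bar z_{r-2}\|$ and $\beta_r=\mu'\|\bar x_r-\bar x_{r-1}\|$. We may assume that every standardized projection of the noise entering an update is at most $L$ in absolute value. As long as $L\alpha_r$ and $L\beta_r$ are small, $U_r$ multiplies each posterior probability of $k_t$ by $1+O(L\alpha_r)$, and $V_r$ multiplies each coordinate of $\bar z$ by $1+O(L\beta_r)$. Thus
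$$\beta_r\lesssim\mu'L\sqrt n\,\alpha_r,\qquad \alpha_{r+1}\lesssim\mu'L\|\bar z_{r-1}\|\,\beta_r.$$
Initially $\alpha_1=\tilde O(s^{-\eta/2})$ and $\beta_1=\tilde O(s^{-5\eta/2})$. Induction gives $\bar z_r\le2\bar z_0$ coordinatewise and $\alpha_{r+1}\le s^{-\eta}\alpha_r$. In particular, $\alpha_{R+1}$ is negligible.

Write $\bar x=\bar x_R$ and $\bar z=\bar z_R$, and suppose we also have
$$W_0=\mu'(x-\bar x)(z-\bar z)^T+\text{noise}.\tag{C.1}$$
By telescoping, $W_0+\sum_r(U_r+V_r)-\mu'\bar x\bar z^T$ equals
$$\mu'xz^T+\mu'x(\bar z_{R-1}-\bar z_R)^T$$
plus $2R+1$ independent noise matrices. The second term has Frobenius norm at most $\sqrt n\,\alpha_{R+1}$, and is independent of the noise in $W_0$. Removing it therefore changes the law negligibly. Dividing by $\sqrt{2R+1}$ gives $W$.

The reduction generates the transcript from a dummy pair $(x,z)$. It remains to produce (C.1) for a fresh pair drawn from the posterior, since that pair has the correct joint law with the transcript.

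**Step 2: producing $W_0$.** Split $[n]$ evenly into $T=\lceil\sqrt n\rceil$ sets. Give each set a left part of size $B=\lceil Ts^\eta\rceil$. To each vertex of that part, assign an independent posterior sample of the blocks $x_t-\bar x_t$ in the set. These samples form the columns of a block-diagonal matrix $A_1$.

Likewise, split group $i$ evenly into $T_i=\lceil\sqrt{N_i}\rceil$ sets, each with a right part of size $B_i=\lceil T_is^\eta\rceil$. Independent posterior samples of $z-\bar z$ form a matrix $A_2$. Add one more left part, of size $\lceil s^\eta\rceil$, for the checks. The reciprocals of all part sizes sum to $O(Ls^{-\eta})$, as (H) requires.

We use the matrix Bernstein inequality [25] in the following form. In polynomial dimension, a sum of independent centered matrices of norm at most $2$, with variance parameter $v$, has norm $O(L\sqrt v+L^2)$ except with negligible probability. Applied to each diagonal block, it gives
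$$\|A_1\|^2=\tilde O(n/T+B),\qquad \|A_2\|^2=\tilde O\Big(1+\max_{i:\,d_i<1}d_i(N_i/T_i+B_i)\Big).\tag{C.2}$$
Groups with $d_i=1$ contribute zero rows. With our choices, the two bounds are $\tilde O(s^\eta\sqrt n)$ and $\tilde O(s^\eta\sqrt D)$. Hence
$$L\mu'\|A_1\|\|A_2\|\le1.\tag{C.3}$$

Let $\phi$ be the standard normal density. Replace each edge by a draw from $\phi(\cdot-1/L)$, and each non-edge by a draw from the density proportional to $(2\phi-\phi(\cdot-1/L))_+$. The discarded negative part has mass $e^{-\Omega(L^2)}$. Up to negligible error, we obtain a noise matrix plus $1/L$ at the planted pairs.

Let $\Gamma$ be this matrix without the check rows. The mean of $L\mu'A_1\Gamma A_2^T$ is $\mu'(x-\bar x)(z-\bar z)^T$, where $x$ and $z$ are the samples assigned to the planted vertices. They have the posterior law. By (C.3), the covariance is at most the identity. Adding an independent Gaussian with the complementary covariance gives (C.1).

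Finally, multiply each check row by $A_2/\max\{1,\|A_2\|\}$. Since $\|A_2\|^2=\tilde O(s^{1/2+\eta})$, the planted row gives $\nu\ge s^{-1/3}$. ∎

### C.2 Proof of Theorem 3

Suppose that, along a subsequence, some polynomial-time algorithm has $|\hat u^Tu^*|\ge c_0$ with probability at least $c_0>0$. We construct a test that violates (H).

Let $\lambda$ attain the minimum in (5). The bound $M\le s^{1-\varepsilon}$ gives $nh=O(L)$ and $n\bar\delta=\tilde O(s^{-\varepsilon})$. Put $\eta=\varepsilon/11$ and $\mu=as^\eta$.

We first generate a Poisson version of model (1). Given the factors, it has $\operatorname{Poisson}(s)$ signal columns with law $\bigotimes_tP_{ag_t}$ and, independently, $\operatorname{Poisson}(p/2)$ noise columns with law $F^n$.

**Step 1: entries near the boundary.** Let $P_\tau^\Omega$ be $P_\tau$ conditioned on $\Omega$. By Lemma A.1(b),
$$P_\tau=(1-\bar\delta)P_\tau^\Omega+\bar\delta P'_\tau$$
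for some law $P'_\tau$. Call a signal entry *flagged* if it comes from the second component. Flags are independent of the factors.

The reduction samples the Poisson number of signal columns that contain a flag, together with their flag patterns. It *marks* every row containing a flag. Except with negligible probability, there are at most $N_*=\lceil2sn\bar\delta+L^2\rceil$ flagged columns and $\tilde O(s^{1-\varepsilon})$ marked rows. The number of unflagged signal columns must be Poisson with mean $s_0=s(1-\bar\delta)^n$.

**Step 2: lists of factors.** For an unmarked row $t$, form a list $\gamma_{t,1},\dots,\gamma_{t,q}$ from $q/2$ independent copies of $g$ and their negatives. For a marked row, repeat one copy of $g$ throughout the list. The factor of row $t$ will be $g_t=\gamma_{t,k_t}$, where $k_t$ is the hidden label of Lemma C.1. These factors are independent and have the correct law. The reduction knows them in the marked rows.

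Define
$$P_{t,k}=P^\Omega_{a\gamma_{t,k}},\qquad Q_t=\frac1q\sum_kP_{t,k},\qquad \chi_t=\|Q_t/f-1\|_f^2.$$
By Lemma A.1(b), $P_{t,k}/Q_t=1+\tilde O(a)$ and $\chi_t\le\tilde O(a^2)+O(\bar\delta)$.

In an unmarked row, $Q_t/f-1$ is, on $\Omega$, an average of $q/2$ independent copies of $\zeta_{ag}$ plus $O(\bar\delta)$. So
$$\mathbb E\chi_t\le\|\mathbb E\zeta_{ag}\|_f^2+\frac2q\,\mathbb E\|\zeta_{ag}\|_f^2+O(\bar\delta).$$
Take $q$ to be an even integer of the order of a large power of $L$. By Lemma A.1(c), the right side is then $(4+o(1))h+O(\bar\delta)$. Marked rows contribute $o(1)$ to $\sum_t\chi_t$. Each $\chi_t$ is polynomially small, so Bernstein's inequality gives $\sum_t\chi_t\le4nh+o(L)$, except with negligible probability.

Let $Q=\bigotimes_tQ_t$ and $\ell=dQ/dF^n$. By Lemma A.1(e),
$$\int\ell^\lambda\,dQ\le s^{o(1)}e^{2\lambda(1+\lambda)nh}.\tag{C.4}$$

**Step 3: the channel.** Given a column $w=(w_{t,k})$ of $W$, clip its entries to $[-L,L]$ and define
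$$\mathcal K_w=\bigotimes_t\Big(Q_t+\frac1\mu\sum_kw_{t,k}(P_{t,k}-Q_t)\Big).$$
Each factor integrates to one and equals $(1+\tilde O(s^{-\eta}))Q_t$. So $\mathcal K_w$ is a probability law on $\Omega^n$.

Clipping changes means negligibly, and $\sum_k(P_{t,k}-Q_t)=0$. Averaging over the Gaussian noise in column $j$ therefore gives, up to negligible error,
$$\mathbb E\,\mathcal K_w=\begin{cases}\bigotimes_tP^\Omega_{ag_t},&z_j=1,\\ Q,&z_j=0.\end{cases}\tag{C.5}$$

We claim that (C.4) also holds with $\mathcal K_w$ in place of $Q$, for every column of $W$. Put
$$b_t=\int(Q_t/f)^\lambda Q_t,\qquad c_{t,k}=\frac1\mu\int\big((Q_t/f)^\lambda-1\big)(P_{t,k}-Q_t).$$
Then $b_t=1+o(1)$, $\sum_kc_{t,k}=0$ and $|c_{t,k}|=\tilde O(s^{-\eta})\sqrt{\chi_t}$. Moreover,
$$\int\ell^\lambda\,d\mathcal K_w=\prod_t(b_t+w_t^Tc_t)\le\exp\Big(\sum_t\frac{w_t^Tc_t}{b_t}\Big)\int\ell^\lambda\,dQ.$$
Given the lists and $z_j$, the blocks $w_t$ are independent and have exchangeable coordinates. The summands in the exponent are thus independent and centered. The squares of their bounds sum to $\tilde O(s^{-2\eta})$. By Hoeffding's inequality, the exponent is at most $1$ except with negligible probability. This proves the claim.

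**Step 4: strata.** Let $I=\lceil\log p\rceil$, and partition $\Omega^n$ into
$$E_0=\{\ell<e\},\qquad E_i=\{e^i\le\ell<e^{i+1}\}\ \ (0<i<I),\qquad E_I=\{\ell\ge e^I\}.$$
Set $\omega_i=s^\eta e^{-\lambda i+2\lambda(1+\lambda)nh}$. The claim and Markov's inequality give
$$\mathcal K_w(E_i)\le\omega_i/2.\tag{C.6}$$
For $i=0$, this holds because $\omega_0\ge2$. Define
$$m_i=s_0\omega_i,\qquad m_i'=\frac p2e^{-i-1}\omega_i\mathbf 1\{i<I\},\qquad d_i=\frac{m_i}{m_i+m_i'},\qquad N_i=\lceil2(m_i+m_i')+L^2\rceil.$$

We apply Lemma C.1 to these groups, together with one group of $N_*$ coordinates of mean one. To check its hypotheses, note that
$$d_i\le\min\{1,2e^{i+1}s/p\}\le2e\,(e^is/p)^\lambda.$$
Hence $m_id_i\le2e\,s^\eta M_0$ for every $i$, and
$$D=\tilde O(s^\eta M).$$
By (6), $n\mu^4D=\tilde O(s^{5\eta-\varepsilon})$, $\mu^2D=\tilde O(s^{3\eta-\varepsilon})$ and $D=o(s)$. So the lemma applies.

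**Step 5: assembling the data.** In group $i$, use the first $\operatorname{Poisson}(m_i+m_i')$ columns of $W$. This number exceeds $N_i$ with negligible probability. Keep a used column $w$ with probability $\min\{1/2,\mathcal K_w(E_i)/\omega_i\}$. If it is kept, output a draw from $\mathcal K_w$ conditioned on $E_i$.

Condition on the flags, lists and labels. The used columns with $z_j=1$ and with $z_j=0$ form independent Poisson processes, of total means $m_i$ and $m_i'$. By (C.5) and (C.6), their outputs are, up to negligible error, independent Poisson processes with intensities
$$s_0\mathbf 1_{E_i}\bigotimes_tP^\Omega_{ag_t}\qquad\text{and}\qquad\frac p2\,e^{-i-1}\ell\,\mathbf 1_{E_i}\mathbf 1\{i<I\}\,F^n.$$

Summing the first intensity over $i$ gives exactly the unflagged signal columns. Summing the second gives $(p/2)\pi F^n$ for an explicit function $\pi$, and $0\le\pi\le1$ by the definition of the strata. Now draw $\operatorname{Poisson}(p/2)$ fresh columns from $F^n$, and keep each with probability $1-\pi$. The two families of noise columns together have intensity exactly $(p/2)F^n$.

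For each flagged column, take a new column $w$ from the extra group and draw from $\mathcal K_w$. Then overwrite its flagged entries with draws from $P'_{ag_t}$. This is possible because those rows are marked.

We have generated the Poisson model. Add fresh noise columns until there are $p$ columns, and permute them uniformly. Conditionally on having exactly $s$ signal columns, the result is model (1) with a uniform support.

To implement this step, estimate $\mathcal K_w(E_i)$ by Monte Carlo, and sample the conditional law by rejection. Since $\omega_i\ge1/(ep)$, polynomially many trials make the total variation error at most $s^{-2}$.

**Step 6: the test.** Run the algorithm on the assembled data. Define $v_j$ to be the absolute value of the coordinate of $\hat u$ at the output of column $j$ of $W$, and zero if that column has no output. Then $\|v\|\le1$. Accept if some check vector has inner product greater than $L$ with $v$.

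Perform $s$ such runs, and accept if any run accepts. All runs share $W$, the flags, the lists and the numbers of used columns. The rest of Step 5 is drawn afresh. A run is abandoned if a size or time bound fails.

Under the null law, each inner product is conditionally a centered Gaussian of variance at most one. The type I error is therefore negligible.

Under the planted law, call a run *good* if it has exactly $s$ signal columns and $|\hat u^Tu^*|\ge c_0$. In a good run, $v^Tz\ge c_0\sqrt s$. So one inner product has mean at least
$$\nu\big(c_0\sqrt s-2\sqrt D\big)\gtrsim s^{1/6},$$
and the test accepts.

Let $G$ be the conditional probability of a good run, given the shared variables. Since $\mathbb P(\operatorname{Poisson}(s)=s)\asymp s^{-1/2}$, we have $\mathbb EG\gtrsim s^{-1/2}$.

We also have $G\lesssim s^{-1/2}$. Indeed, given the shared variables, the number of unflagged signal columns is a sum of independent Bernoulli variables with parameters at most $1/2$. In a good run it equals a prescribed integer $k\ge s/2$. If its mean is at least $k/2$, its variance is at least $k/4$, and every atom has probability $O(k^{-1/2})$. Otherwise Chebyshev's inequality bounds the probability by $2/k$.

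It follows that $G\gtrsim s^{-1/2}$ with probability bounded below. On that event, one of the $s$ runs is good with probability $1-o(1)$. The power is thus bounded away from zero, which contradicts (H).

**Parts of equal size.** Under the additional conditions, take $\eta=\min\{\varepsilon/11,c/5\}$, $\lambda=1$ and $I=\lceil L\rceil$. Then $m_i\lesssim s^{1+\eta}e^{-i}$, so $m_I\lesssim s^\eta$. For $i<I$, we have $d_i\lesssim s^2/p\le a^2$ and $m_id_i\lesssim s^\eta$. Again $D=\tilde O(s^\eta M)$.

In Lemma C.1, take $T_i=T=\lceil\sqrt{\max\{n,s\}}\rceil$, and give every part size $\lceil Ts^\eta\rceil$. Since $a^2T\lesssim s^{-\varepsilon/2}$, (C.2) gives
$$\|A_1\|^2=\tilde O(s^\eta T),\qquad \|A_2\|^2=\tilde O\big(s^\eta(1+s/T)\big)=\tilde O(s^{1/2+\eta}).$$
Therefore $(L\mu'\|A_1\|\|A_2\|)^2=\tilde O(s^{4\eta}(a^2T+\theta))=o(1)$, and (C.3) holds. The rest of the proof is unchanged. ∎

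## D Proofs of Other Main Results

### D.1 Proof of Proposition 1

For equal parts, restrict the $k$-partite graph to the edges between the two sides.

In general, suppose a test violates (H), with $c<1$. Let $B=\lceil N^{c/3}\rceil$, $k=\lceil B^{1-c/3}\rceil$ and $r=2\lceil3/c\rceil$. Every part has size in $[B^j,B^{j+1})$ for some $1\le j\le r/2$ with $B^j\le N$. The number of parts in this range is at most $N^{-c}B^{j+1}\le k^j$.

Take an $r$-uniform instance with $O(k)$ parts of size $B$, which is within the range of the conjecture. For each side and each $j$, reserve $j$ collections of $k$ parts, all disjoint. Choosing one part from each collection gives $k^j$ sets of $B^j$ tuples. Each set contains exactly one tuple made of clique vertices. Reserve $r$ further parts, and guess their clique vertices.

Join a left tuple to a right tuple if their union, completed to size $r$ by the first guessed vertices, is a hyperedge. Different pairs use different hyperedges. Discard the surplus sets, enlarge the others to the required sizes with fresh random vertices, and permute within each set.

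Under the null law, every guess gives a null graph. Under the planted law, the correct guess gives a planted graph. Run the test on all $B^r$ guesses, and accept if any is accepted. The type I error remains $N^{-\omega(1)}$, and the power does not decrease. This contradicts the conjecture. ∎

### D.2 Proofs of Corollaries 1 and 2

For Corollary 1, note that $na^4\cdot sn\delta=n^2\theta^2\delta/s$ and $na^4\cdot s^2/p=n\theta^2/p$.

Suppose $n\ge s^\varepsilon N_{\rm poly}$. If $nh\ge4\log p$, the first line of Algorithm 1 succeeds. Otherwise $n\delta=O(L)$, so $\min\{M,s\}\gtrsim sn\delta/L+s^2/p$, and Theorem 2 applies.

Suppose $n\le s^{-\varepsilon}N_{\rm poly}$. Then $n\delta\le nh\le s^{-\varepsilon}$ and $na^4\lesssim s^{-\varepsilon}$. Taking $\lambda=1$ gives $M\lesssim1+sn\delta+s^2/p$. So (6) holds with a smaller $\varepsilon$.

For Corollary 2, let $n=rL/(4h)$ with $r>0$ fixed. Then $na^4=s^{\alpha-2+o(1)}$ and $na^4M_0=s^{\alpha-1+e(r)+o(1)}$, where, with $b=\kappa-1$,
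$$e(r)=\min_{0\le\lambda\le1}\Big\{\frac{\lambda(1+\lambda)r}2-\lambda b\Big\}=\begin{cases}r-b,&r\le2b/3,\\ -(b-r/2)_+^2/(2r),&r\ge2b/3.\end{cases}$$
The function $e$ is strictly increasing where it is negative, and $e(r^*)=1-\alpha$. So Theorem 2 applies for $r>r^*$. Since $1<\alpha<2$, Theorem 3 applies for $r<r^*$. The hypotheses of both theorems are monotone in $n$, which covers all remaining sample sizes. ∎

### D.3 The examples

By Plancherel's identity,
$$\|\psi*\mathcal N(0,a^2)-\psi\|_2^2=\frac1{2\pi}\int|\hat\psi(\omega)|^2\big(1-e^{-a^2\omega^2/2}\big)^2d\omega.$$
For the Laplace law, $\hat\psi(\omega)=2^{1/4}/(\omega^2+1/2)$. By dominated convergence, the right side is asymptotic to
$$\frac{\sqrt2\,a^3}{2\pi}\int\frac{(1-e^{-\omega^2/2})^2}{\omega^4}\,d\omega=\frac{\sqrt2\,a^3}{2\pi}\cdot\frac{4\sqrt\pi}3\Big(1-\frac1{\sqrt2}\Big).$$
With Lemma A.1(d), this proves (7).

For the density proportional to $e^{-|x|^\gamma}$, the function $\hat\psi$ is a multiple of a symmetric $\gamma$-stable density. It decays like $|\omega|^{-1-\gamma}$, so $h\asymp a^{2\gamma+1}$ for $\gamma<3/2$. For the Gaussian and logistic laws, $\psi''\in L^2(\mathbb R)$, so $h=\tilde O(a^4)$.

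For the remaining laws, $f$ is smooth inside $J$ and $\zeta_\tau=\tilde O(a^2)$ on $\Omega$. Lemma A.1(a) and (c) show that $h$ equals $\delta+a^4$ up to logarithms. For a fixed law with a jump, $\delta\asymp a$. For truncation at $\pm\sqrt{2\beta\log s}$, $\delta=a\,s^{-\beta+o(1)}$. Substituting into $N_{\rm stat}$ and $N_{\rm poly}$ gives the table. ∎
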